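# A SHORT PROOF OF THE UTILITY GUARANTEE FOR PRIVATE DATA RELEASE BY RANDOM MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the RMGM-OLS algorithm, several parties mix their records with a shared random sign matrix, add Gaussian noise, and release the result for least-squares regression. This note gives a short, self-contained proof of its utility theorem under the original assumptions: bounded i.i.d. records, a positive definite feature second-moment matrix, and a sufficiently small error tolerance. Given the data, the released rows are independent, so one elementary estimate controls mixing and noise together. The constants are explicit and depend on the distribution only through the least eigenvalue of that matrix.

## BACKGROUND

**[0001]** Parties holding different attributes of the same $n$ people may wish to publish data from which anyone can fit a linear model. For this purpose, the patent application of Yang et al. (2023) and the companion paper of Wu et al. (2022) propose Random Mixing prior to Gaussian Mechanism for Ordinary Least Squares (RMGM-OLS). Their main theorem bounds the distance from the fitted weights to the population optimum $w^*$. For $\beta$ below a threshold independent of $n$, it states that

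$$
\mathbb P\big[\|\hat w^{\rm rmgm}-w^*\|>\beta\big]\le
\exp\left(-\Omega\left(\min\left\{\frac{k\beta^2}{d^2},\ \frac{n\beta}{kd\bar d\sigma^2},\ \frac{n^{1/2}\beta}{d\bar d^{1/2}\sigma}\right\}\right)+\tilde O(1)\right).\tag{1}
$$

Here $d$ is the number of features, $k$ is the number of released rows, and $\sigma$ is the privacy noise multiplier. The application (paragraph 49) has $\bar d=d$. The companion paper (Theorem 2) takes $\bar d$ to be the largest number of attributes held by one party. Both write $O$ for the $\Omega$ in (1). The proof below covers both versions.

## BRIEF DESCRIPTION OF THE ARGUMENT

**[0002]** The original proof expands the released Gram matrix into a mixing term, a cross term and a noise term, and applies a different tool to each. This expansion can be skipped. Once the data are fixed, the released Gram matrix is an average of $k$ i.i.d. rank-one matrices. Its mean is the original Gram matrix plus a multiple of the identity. A first lemma shows that such an average is close to its mean, and a second converts this into a bound on the weights.

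## DETAILED DESCRIPTION

**[0003]** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Besides convexity and Markov's inequality, the proof uses three elementary facts, in which $g$ is standard normal:

$$
\cosh t\le e^{t^2/2},\qquad \mathbb E e^{tg}=\mathbb E\cosh(tg)=e^{t^2/2},\qquad \mathbb E e^{g^2/3}=\sqrt3 .
$$

**[0004]** The first lemma is a form of the standard concentration bound for sample second moments. The coordinates need not be centered or independent of one another.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\mathbb R^p$. Suppose that, for some $v>0$, every coordinate $\zeta$ of $\xi$ satisfies*

$$
\mathbb E\cosh(s\zeta)\le e^{vs^2/2}\qquad\text{for all } s\in\mathbb R.\tag{2}
$$

*Put $\Delta=\frac1N\sum_i\xi_i\xi_i^\top-\mathbb E\,\xi\xi^\top$. Then, for $0<r\le 6vp$,*

$$
\mathbb P[\|\Delta\|>r]\le 2\exp\left(-N\Big(\frac{r}{6vp}\Big)^2\right).
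$$

*Proof.* Take $g$ independent of $\xi$. Averaging over $g$ and $\zeta$ in either order gives

$$
\mathbb E e^{\zeta^2/(3v)}=\mathbb E\cosh\big(g\zeta\sqrt{2/(3v)}\big)\le\mathbb E e^{g^2/3}<2 .
$$

Let $W=\zeta\zeta'/(3v)$ for two coordinates $\zeta,\zeta'$, possibly the same. Since $|\zeta\zeta'|\le(\zeta^2+\zeta'^2)/2$, convexity gives $\mathbb E e^{|W|}\le2$. For $|\theta|\le1$, comparison of Taylor series now yields

$$
\mathbb E e^{\theta W}\le 1+\theta\,\mathbb EW+\theta^2\,\mathbb E(e^{|W|}-1)\le e^{\theta\,\mathbb EW+\theta^2}.
$$

Fix $\theta=r/(6vp)$ and $h=N\theta/(3v)$. Multiplying the last estimate over the $N$ copies, for both $\theta$ and $-\theta$, shows that $\mathbb E\cosh(h\Delta_{ab})\le e^{N\theta^2}$ for every entry $\Delta_{ab}$.

The function $x\mapsto\cosh(h\sqrt x)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Since $\|\Delta\|^2\le\sum_{a,b}\Delta_{ab}^2$,

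$$
\mathbb E\cosh(h\|\Delta\|/p)\le\frac1{p^2}\sum_{a,b}\mathbb E\cosh(h\Delta_{ab})\le e^{N\theta^2}.
$$

Finally, $hr/p=2N\theta^2$. Markov's inequality therefore bounds the probability by $e^{N\theta^2}/\cosh(2N\theta^2)\le2e^{-N\theta^2}$. ∎

**[0005]** The second lemma is the usual perturbation bound for normal equations. From now on, $p=d+1$.

**Lemma 2.** *Let $M$ and $\hat M$ be symmetric $p\times p$ matrices whose first $d$ rows are $[H\ \ C]$ and $[\hat H\ \ \hat C]$, where $C$ and $\hat C$ are columns. Suppose that $H$ has least eigenvalue $\lambda>0$, and put*

$$
w^*=H^{-1}C,\qquad u=(w^*,-1),\qquad \kappa=\frac{\lambda}{2\|u\|}.
$$

*If $0<\beta\le1$ and $\|\hat M-M\|\le\kappa\beta$, then $\hat H$ is invertible and $\|\hat H^{-1}\hat C-w^*\|\le\beta$.*

*Proof.* Since $\|\hat H-H\|\le\kappa\beta\le\lambda/2$, the matrix $\hat H$ is invertible and $\|\hat H^{-1}\|\le2/\lambda$. Since $Hw^*=C$, the vector $\hat Hw^*-\hat C$ consists of the first $d$ coordinates of $(\hat M-M)u$. Its norm is thus at most $\kappa\beta\|u\|=\lambda\beta/2$. Multiply it by $\hat H^{-1}$. ∎

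**[0006]** *Notation and assumptions.* There are $m\ge2$ parties, and party $j$ holds $D^j\in\mathbb R^{n\times d_j}$. The joint dataset is $D=[D^1,\dots,D^m]\in\mathbb R^{n\times p}$. Its rows, written as column vectors, are $z_i=(x_i,y_i)$, with features $x_i\in\mathbb R^d$ and label $y_i$. The assumptions, in force throughout, are those of the original theorem:

1. The rows are i.i.d. copies of a random vector $z=(x,y)\in[-1,1]^p$.
2. The matrix $H=\mathbb E\,xx^\top$ is positive definite.

**[0007]** *Privacy constraint.* All added noise has variance $\tau^2=4\bar d\sigma^2$, where $\max_jd_j\le\bar d\le d$. Both algorithms below apply the Gaussian mechanism to a function of $D^j$ with sensitivity at most $2\sqrt{\bar d}$. As Wu et al. observe, this gives $(\varepsilon,\delta)$-differential privacy when $\varepsilon,\delta\in(0,1)$ and $\sigma=\sqrt{2\log(1.25/\delta)}/\varepsilon$. The utility proofs do not use privacy and allow any $\sigma>0$. Under this calibration, $\varepsilon\le1$ implies $\tau^2\ge8\log1.25>1$.

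**[0008]** *Utility target.* Put $M=\mathbb E\,zz^\top$, and define $\lambda$, $w^*$ and $\kappa$ as in Lemma 2. Then $w^*$ minimizes $\mathbb E(w^\top x-y)^2$. Boundedness gives $\lambda\le1$ and $\lambda\|w^*\|^2\le\mathbb E(x^\top w^*)^2\le\mathbb Ey^2\le1$. Hence

$$
(\lambda/2)^{3/2}\le\kappa\le1/2 .\tag{3}
$$

Each algorithm forms a matrix $\hat M$ from the release and returns $\hat H^{-1}\hat C$. In the probability bounds, a singular $\hat H$ counts as an error larger than $\beta$.

**[0009]** *The first algorithm.* The same authors also study a method without mixing, DGM-OLS, which shows how the lemmas fit together. Its release is $\tilde D=D+R$, where $R$ is independent of $D$ and has i.i.d. $\mathcal N(0,\tau^2)$ entries. Its learning stage returns $\hat w^{\rm dgm}=\hat H^{-1}\hat C$ for $\hat M=\frac1n\tilde D^\top\tilde D-\tau^2I$.

**Theorem 1.** *Under the assumptions of paragraph [0006], for $0<\beta\le1$,*

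$$
\mathbb P\big[\|\hat w^{\rm dgm}-w^*\|>\beta\big]\le2\exp\left(-n\Big(\frac{\kappa\beta}{6(1+\tau^2)p}\Big)^2\right).
$$

*Proof.* The released rows are i.i.d. with second moment $M+\tau^2I$. They satisfy (2) with $v=1+\tau^2$, because

$$
\mathbb E\cosh\big(s(z_{ia}+R_{ia})\big)=e^{\tau^2s^2/2}\,\mathbb E\cosh(sz_{ia})\le e^{(1+\tau^2)s^2/2}.
$$

Apply Lemma 1 with $r=\kappa\beta$, and then Lemma 2. ∎

For $\tau\ge1$, the exponent has the order $n\beta^2/(d^2\bar d^2\sigma^4)$ stated in the two sources.

**[0010]** *The second algorithm.* In RMGM-OLS, the parties share a $k\times n$ matrix $A$ of independent uniform signs. Party $j$ releases $AD^j/\sqrt k+R^j$, so the joint release is

$$
\tilde D=[\tilde X,\tilde Y]=AD/\sqrt k+R .
$$

Here $R\in\mathbb R^{k\times p}$ has i.i.d. $\mathcal N(0,\tau^2)$ entries, and $A$, $R$, $D$ are independent. The learning stage returns $\hat w^{\rm rmgm}=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\tilde Y$. This equals $\hat H^{-1}\hat C$ for $\hat M=\frac1n\tilde D^\top\tilde D$.

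**Theorem 2 (main theorem).** *Under the assumptions of paragraph [0006], for all integers $n,k\ge1$ and all $0<\beta\le\min\{1,\tau^2\}$,*

$$
\mathbb P\big[\|\hat w^{\rm rmgm}-w^*\|>\beta\big]\le4\exp\left(-\min\left\{k\Big(\frac{\kappa\beta}{21p}\Big)^2,\ \frac{n\kappa\beta}{3k\tau^2}\right\}\right).\tag{4}
$$

*If $k\le n\kappa\beta/(3\tau^2)$, the second term of the minimum can be omitted.*

*Proof.* Put $r=\kappa\beta/3$ and $\rho=k\tau^2/n$, so that the second term is $r/\rho$. If $\rho>r$, the right side of (4) exceeds $4/e>1$ and there is nothing to prove. Assume therefore that $\rho\le r$. Then $\rho\le1/6$ by (3), and $k\le n$ because $r\le\beta\le\tau^2$.

Let $\xi_l$ be row $l$ of $\tilde D$ multiplied by $\sqrt{k/n}$. Then

$$
\hat M=\frac1k\sum_{l=1}^k\xi_l\xi_l^\top,\qquad
\xi_l=\frac1{\sqrt n}\sum_{i=1}^nA_{li}z_i+\sqrt\rho\,G_l,
$$

where the $G_l$ are independent standard normal vectors. Given $D$, the $\xi_l$ are i.i.d. with second moment $S+\rho I$, where $S=\frac1n\sum_iz_iz_i^\top$. They satisfy (2) with $v=7/6$, because

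$$
\mathbb E[\cosh(s\xi_{la})\mid D]=e^{\rho s^2/2}\prod_{i=1}^n\cosh\Big(\frac{sz_{ia}}{\sqrt n}\Big)\le e^{(1+\rho)s^2/2}.
$$

The original rows $z_i$ also satisfy (2) with $v=7/6$, since their coordinates lie in $[-1,1]$.

Apply Lemma 1 to the $\xi_l$ conditionally on $D$, and average over $D$. Then apply it to the $z_i$. Since $n\ge k$, each of the events

$$
\|\hat M-S-\rho I\|>r\qquad\text{and}\qquad\|S-M\|>r
$$

has probability at most $2\exp(-k(r/(7p))^2)=2\exp(-k(\kappa\beta/(21p))^2)$. If neither occurs, then $\|\hat M-M\|\le2r+\rho\le\kappa\beta$, and Lemma 2 completes the proof. ∎

**[0011]** *Comparison with the original statement.* Substituting $p\le2d$ and $\tau^2=4\bar d\sigma^2$ into (4) gives

$$
\mathbb P\big[\|\hat w^{\rm rmgm}-w^*\|>\beta\big]\le4\exp\left(-\Big(\frac{\kappa}{42}\Big)^2\min\left\{\frac{k\beta^2}{d^2},\ \frac{n\beta}{k\bar d\sigma^2}\right\}\right).\tag{5}
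$$

This implies (1). The first term is unchanged, the second is larger by a factor $d$, the third is absent, and $\tilde O(1)$ has become $\log4$.

The threshold $\min\{1,\tau^2\}$ is independent of $n$, as the application requires. In the companion paper's privacy range $\varepsilon\le1$, it equals $1$. It is then also independent of $\sigma$, as that paper requires.

**[0012]** By (3), the constant in (5) can be chosen to depend on $\lambda$ alone. Some such dependence is unavoidable. Take $d=1$, $x=\pm\sqrt\lambda$ and $y=\pm1$, with independent uniform signs, so that $w^*=0$. For fixed $k$ and $n\to\infty$, the central limit theorem shows that $\hat w^{\rm rmgm}$ converges in law to $g/(\sqrt\lambda\|G\|)$, where $G\sim\mathcal N(0,I_k)$ is independent of $g$. Since $\mathbb P[\|G\|^2\le2k]\ge1/2$, the limiting failure probability is at least

$$
\tfrac12\,\mathbb P\big[|g|>\beta\sqrt{2\lambda k}\big]=e^{-(1+o(1))\lambda k\beta^2}\qquad(k\to\infty).
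$$

In this example the coefficient of the minimum in (5) cannot exceed $\lambda$, however small $\beta$ is.

**[0013]** *The choice of $k$.* The original theorem also specializes its bound to $k=\Theta\big(\sqrt{nd/\bar d}\,/\sigma\big)$. For this choice and $\beta\le\min\{1,\tau^2\}$, inequality (5) gives the required failure probability

$$
4\exp\left(-\Omega\Big(\frac{n^{1/2}\beta^2}{d^{3/2}\bar d^{1/2}\sigma}\Big)\right).
$$

When $\bar d=d$, this is the application's choice $k=\Theta(\sqrt n/\sigma)$ and its exponent $\sqrt n\beta^2/(d^2\sigma)$. Its paragraph 49 prints $k$ once with an extra factor $\beta$ and once without. The version used here is the one that agrees with the companion paper.

Theorem 2 also permits a larger choice that depends on $\beta$ and $\kappa$. For $\beta$ in the same range, if $k=\lfloor n\kappa\beta/(3\tau^2)\rfloor\ge1$, the failure probability is at most $4\exp(-n\kappa^3\beta^3/(2646\,p^2\tau^2))$. For fixed $\beta$, this exponent is linear in $n$.

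**[0014]** *Earlier work.* The algorithms, their privacy analysis and the bound (1) are due to the authors of the application and the companion paper. Theirs is the only earlier proof of (1) known to me. The table compares its steps with the present ones.

| Quantity | Original proof | Present proof |
|---|---|---|
| Mixing error | Johnson–Lindenstrauss theorem of Achlioptas (2003), extended to inner products | Lemma 1 for the released rows |
| Signal–noise cross term | Hoeffding's inequality, a conditional Gaussian tail bound and a union bound | Included in that step |
| Noise Gram matrix | Separate estimates for products of Gaussians | Included in that step |
| Label vector | A parallel analysis | Included as a column of $\hat M$ |
| Sampling error | Hoeffding's inequality and a union bound | Lemma 1 for the original rows |

The present argument imports no concentration theorem. Its single tail estimate is proved in paragraph [0004].

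**[0015]** The closest precedent for treating mixing and noise together concerns Gaussian mixing matrices. Showkatbakhsh, Karakus and Diggavi (2019) view a noisy Gaussian sketch as a sketch of a ridge regression problem, and then invoke a theorem of Pilanci and Wainwright (2014). Sheffet (2019) and Lev et al. (2026) use related augmented matrices. The matrix $S+\rho I$ above expresses the same idea. Those results do not state (1), which concerns a shared sign matrix and the population optimum.

**[0016]** The techniques in the two lemmas are classical, and no novelty is claimed for them. Bounds close to Lemma 1 appear in Ravikumar et al. (2008, Lemma 1) and Vershynin (2010, Corollary 5.50). Averaging over an auxiliary Gaussian is a standard device, used for example by Hsu, Kakade and Zhang (2011). The Taylor estimate is the usual step in proving Bernstein's inequality, and the use of $\cosh$ of a norm is familiar from Pinelis (1994).

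**[0017]** In conclusion, the contribution of this note is the reduction in the proof of Theorem 2. After conditioning on the data, the whole utility guarantee follows from one second-moment estimate applied twice and the normal equations.

## WHAT IS CLAIMED IS:

1. For i.i.d. records in $[-1,1]^{d+1}$ with $\mathbb E\,xx^\top$ positive definite, and for $0<\beta\le\min\{1,\tau^2\}$, RMGM-OLS satisfies (4) for all $n$ and $k$. It therefore satisfies the original bound (1), with an implied constant depending only on $\lambda$.

2. Under the hypotheses of claim 1, if $k\le n\kappa\beta/(3\tau^2)$, the failure probability is at most $4\exp\big(-k\kappa^2\beta^2/(441(d+1)^2)\big)$.

3. Under the same assumptions on the records, and for $0<\beta\le1$, the same two lemmas give the bound of Theorem 1 for DGM-OLS.
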